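\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Ts}{T_{\rm stat}}
\newcommand{\Tc}{T_{\rm comp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sign}{sign}

\title{\bf Statistical and Low-Degree Thresholds for Decorrelating
Gaussian Matrix and Tensor Time Series}
\author{Claude}
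\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an unknown bilinear transformation splits a $p\times q$ matrix
time series, $q\le p$, into small uncorrelated blocks. We determine how long
the series must be for that transformation to be learned. The setting is a
well-conditioned, geometrically mixing Gaussian series whose blocks have unknown
but bounded sizes and whose dynamics satisfy a fixed separation condition. No
eigen-gap is assumed. When $q\gg\log p$, there are two thresholds, up to
logarithmic factors. Order $p/q$ observations are necessary and sufficient for
consistent estimation in an average loss. Order $q+p/\sqrt q$ observations allow
a polynomial-time algorithm to recover every block and to approach the oracle
linear forecast. Below this second threshold, on random instances of the model,
no polynomial of polylogarithmic degree estimates the full segmentation, and none
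forecasts appreciably better than zero. Efficient decorrelation is thus possible
with far fewer than $\max(p,q)$ observations, and with as few as about $p^{2/3}$.
Both thresholds are obtained for tensors of every fixed order.
\end{abstract}

\noindent{\it Keywords:} Decorrelation; Forecasting; Joint block
diagonalization; Low-degree polynomials; Matrix time series; Sample complexity.

\section{Introduction}

Consider a series $X_1,\dots,X_T$ of $p\times q$ matrices, transposed if
necessary so that $q\le p$. An unrestricted linear model for its dynamics has
order $p^2q^2$ parameters, and three kinds of structure are commonly used to
reduce this number. Bilinear autoregressions restrict the coefficients
\citep{hoff,cxy}. Factor models confine the dynamics to a few directions
\citep{wlc,chyy}. Decorrelation methods keep every direction, and change
coordinates so that the series falls into uncorrelated pieces. The last approach
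was developed for vectors by \citet{sobi} and \citet{cgy}, among others, and for
arrays by \citet{vn}, \citet{gao} and \citet{hczy}.

Our starting point is the model of \citet{hczy}. It states that
$X_t=BU_tA^\top$, where $A$ and $B$ are invertible and $U_t$ is a grid of small
submatrices that are uncorrelated at all lags. Those authors estimate $A$ and $B$
by two separate eigenanalyses. They conclude that the problem behaves like the
decorrelation of a vector series of dimension $\max(p,q)$. Their guarantee needs
$T\gtrsim p^2/\Delta^2$, where $\Delta$ is the least distance between eigenvalues
that belong to different blocks. The eigenvalues are bounded, so blocks of bounded
size force $\Delta=O(1/p)$, and the requirement becomes $T\gtrsim p^4$. Yet the
model has only $O(p^2)$ parameters at any fixed number of lags, and each
observation supplies $pq$ numbers. How many observations are really needed?

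We answer this question for Gaussian series with bounded blocks, under
conditioning, mixing and separation assumptions stated in Section~\ref{sec:theory}.
Up to logarithmic factors, and for $q\gg\log p$, the answer has three parts.
\begin{enumerate}
\item[(i)] With $T\gtrsim q+p/\sqrt q$, a polynomial-time algorithm finds the
number and the sizes of the blocks exactly and estimates each block consistently.
Its forecast approaches the oracle linear forecast.
\item[(ii)] With $T\ll q+p/\sqrt q$, low-degree polynomials fail at both
segmentation and forecasting on random instances of the model.
\item[(iii)] Without a computational constraint, $T\asymp p/q$ is necessary and
sufficient for consistent segmentation in an average loss.
\end{enumerate}
So $\max(p,q)$ is in general not the relevant dimension. The reason is that the
two sides of the matrix help each other. Once the short side has been segmented,
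most of the sample covariances used for the long side are known to be pure noise
and can be dropped. For a $d_1\times\dots\times d_K$ array with
$d_1\le\dots\le d_K$, the two thresholds are
\begin{equation}\label{eq:thr}
\Ts=1+\frac{d_K}{d_1\cdots d_{K-1}},\qquad
\Tc=\max_{1\le k\le K}T_k,\quad\text{where }
T_k=\frac{d_k}{\sqrt{d_1\cdots d_{k-1}}}.
\end{equation}

Several ingredients come from earlier work. We use the normalization of
\citet{hczy}, and \citet{gao} also transforms the modes one after another.
Reading blocks from the matrices that almost commute with a given family is the
method of \citet{mm}; see also \citet{cl}. To reach $\Tc$ we must extract the
blocks from an estimate whose error is only inverse logarithmic in the dimension.
For blocks of size one this is robust orthogonal tensor decomposition, solved by
\citet{mss} and \citet{ss}. We borrow their use of a Gaussian contraction under a
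variance constraint, and add a complete positivity constraint to handle blocks of
unknown sizes. The proof of (ii) combines the cumulant bound of \citet{sw} with
the integration formula of \citet{cs}. Gaps between statistical and
computational thresholds are known in independent component analysis \citep{ay}.
For an exactly separable covariance, in contrast, about $p/q$ matrices already
suffice for efficient estimation \citep{forw}.

Section~\ref{sec:method} describes the model and the algorithm.
Section~\ref{sec:theory} states the theorems and Section~\ref{sec:ill}
illustrates them. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the entrywise inner
product and Euclidean norm of any array, and $[U,M]=UM-MU$. The operator norm is
$\|\cdot\|$. For a linear map acting on matrices, it is the norm induced by
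$\|\cdot\|_F$. All projections are orthogonal.

\subsection{Decorrelation transformations}

Fix $K\ge2$ and let $X_t$ be a centred stationary series of
$d_1\times\dots\times d_K$ arrays, where $2\le d_1\le\dots\le d_K$. Put
$N=d_1\cdots d_K$ and let $x_t\in\R^N$ be the vectorization of $X_t$. The model is
\begin{equation}\label{eq:model}
x_t=(A_1\otimes\dots\otimes A_K)\,u_t
\end{equation}
with unknown invertible matrices $A_k$. The index set of mode $k$ is divided into
unknown \emph{blocks} of sizes $s_{k,1},s_{k,2},\dots$. A \emph{cell} is a product
of one block from each mode. Entries of $u_t$ in different cells are uncorrelated
at all lags. The matrix model is the case $K=2$, $(d_1,d_2)=(q,p)$ and
$(A_1,A_2)=(A,B)$.

\subsection{Normalization and identification}

Let $\Gamma_\tau=\E x_{t+\tau}x_t^\top$. Let $\Sigma_k$, assumed invertible, be
the average covariance matrix of the $N/d_k$ mode-$k$ fibres of $X_t$. Define
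\[
S=\Sigma_1^{-1/2}\otimes\dots\otimes\Sigma_K^{-1/2},\qquad V_\tau=S\Gamma_\tau S .
\]
Each such fibre is $A_k$ times a linear combination of mode-$k$ fibres of the
latent array. Hence $\Sigma_k=A_k\Omega_kA_k^\top$ with $\Omega_k$ block diagonal,
and $O_k=\Sigma_k^{-1/2}A_k\Omega_k^{1/2}$ is orthogonal. With
$O=\bigotimes_kO_k$ we have $O^\top Sx_t=(\bigotimes_k\Omega_k^{-1/2})u_t$, a
series with the same uncorrelated cells as $u_t$. This is the argument of
Proposition~1 of \citet{hczy}.

Let $P_{k,j}$ be the projection onto the columns of $O_k$ in block $j$. These
projections are the objects to be estimated. A description that does not depend on
how the blocks are labelled is the map
\[
\cE_k(M)=\sum_j\frac{\tr(P_{k,j}M)}{s_{k,j}}\,P_{k,j},\qquad M\in\R^{d_k\times d_k},
\]
which is the projection onto the span of the $P_{k,j}$. The \emph{average loss}
of an estimator $f$ of $\cE_k$ is $\|f-\cE_k\|_F^2/d_k$.

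Write $M^{[k]}=I\otimes\dots\otimes M\otimes\dots\otimes I$, with $M$ in position
$k$. Fix a maximal lag $\tau_0\ge1$. Let $\cL_k$ be the self-adjoint operator on
symmetric matrices given by
\begin{equation}\label{eq:L}
\langle M,\cL_kM\rangle=\frac{d_k}{N}\sum_{\tau=0}^{\tau_0}
\big\|[V_\tau,M^{[k]}]\big\|_F^2 .
\end{equation}
It annihilates every $P_{k,j}$. Our separation condition says that nothing else
comes close to being annihilated: for some $\gamma>0$,
\begin{equation}\label{eq:gap}
\langle M,\cL_kM\rangle\ge\gamma\,\|M-\cE_k(M)\|_F^2
\quad\text{for all symmetric $M$ and all $k$.}
\end{equation}
The projections of any other representation \eqref{eq:model} also lie in the
kernel of $\cL_k$. Under \eqref{eq:gap} they are therefore sums of the $P_{k,j}$,
so our segmentation is the unique finest one.

\begin{remark}\label{rem:gap}
Suppose all blocks have size one. Let $r_{a,i}(\tau)$ be the autocovariance of
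the entry of $O^\top Sx_t$ with index $a$ in mode $k$ and index $i$ in the other
modes. The best constant in \eqref{eq:gap} for mode $k$ is then
\[
\min_{a\ne a'}\ \frac{d_k}N\sum_i\sum_{\tau=0}^{\tau_0}
\{r_{a,i}(\tau)-r_{a',i}(\tau)\}^2 .
\]
For a matrix, this asks that any two latent columns, and any two latent rows,
have different dynamics on average. Unlike an eigen-gap, it need not shrink as the
dimensions grow.
\end{remark}

\subsection{Estimation}\label{sec:est}

We first describe a \emph{rounding procedure}. Its inputs are an approximation
$\wh\cE$ to a map $\cE$ of the above form on $d\times d$ matrices, and a failure
probability $\alpha$. Let $(F_a)$ be an orthonormal basis of the symmetric matrices.
\begin{enumerate}
\item[(a)] Find the map $\Psi$ nearest to $\wh\cE$ in operator norm among the
self-adjoint maps of the form $\Psi(M)=\sum_iB_iMB_i^\top$ that satisfy
$\Psi(I)=I$ and $\sum_a\Psi(F_a)^2\preceq I$. Having this form means that the Choi
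matrix of $\Psi$ is positive semidefinite, so this is a semidefinite program. For
symmetric $Q$, let $\cR(Q)$ be the spectral projection of $\Psi(Q)$ for the
eigenvalues above $1/2$.
\item[(b)] Let $\ell=\lceil4\log(4d)\rceil$. Draw independent copies
$G_1,\dots,G_\ell$ of $\sum_ag_aF_a$, with the $g_a$ independent standard normal,
and set $Z_i=\sign\{\Psi(\Psi(G_i))\}$, where $\sign(0)=1$. For each
$\sigma\in\{\pm1\}^\ell$, start from $4\ell^{-1}\sum_i\sigma_iZ_i-3I$ and apply
$\cR$ a total of $1+\lceil\log_2d\rceil$ times. Call the result a candidate.
Repeat this step independently $\lceil\log_2(d/\alpha)\rceil$ times.
\item[(c)] Keep the nonzero candidates $Q$ with $\|\Psi(Q)-Q\|_F\le1/20$, and go
through them in order of increasing rank. Accept $Q$ if $\|QQ'\|_F<1/2$ for every
$Q'$ already accepted. Stop once the accepted ranks add up to $d$, and return
$\cR(Q)$ for each accepted $Q$.
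\end{enumerate}

\begin{proposition}\label{prop:round}
Let $P_1,\dots,P_r$ be mutually orthogonal projections with ranks $s_j\le s$ and
sum $I_d$. Let $\cE$ be the projection onto their span. There is an absolute
constant $c>0$ with the following property. If
$\|\wh\cE-\cE\|\le\delta\le c/(s^{3/2}\log 2d)$, then with probability at least
$1-\alpha$ the procedure returns exactly $r$ projections, which after relabelling
satisfy
\[
\operatorname{rank}\wh P_j=s_j,\qquad \|\wh P_j-P_j\|_F\le8\delta\sqrt{s_j},
\qquad 1\le j\le r .
\]
\end{proposition}

We now give the estimator. Put $L=\log(NT)$, and let $\Lambda$ be the constant in
Assumption~\ref{as:1} below. Extract $(2K+2)n+1$ \emph{stretches} of $\tau_0+1$
consecutive observations, separated by gaps of length
$\lceil\Lambda(\Lambda+2)L\rceil$, with $n$ as large as possible. Then
$n\asymp T/L$. The last stretch ends at time $T$ and is kept as the input to the
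forecast. The others form $2K+2$ batches of size $n$. A sample autocovariance from
a batch uses one pair of observations from each stretch.

Use the first batch to estimate each $\Sigma_k$, and form the corresponding
$\wh S$. Then treat the modes in the order $k=1,\dots,K$, shortest first. At stage
$k$, each mode $l<k$ already has a family $(\wt P_{l,j})_j$ of mutually orthogonal
projections with sum $I$. Define
\[
\cC_k(Z)=\sum_\Pi\Pi Z\Pi,\qquad
\Pi=\wt P_{1,j_1}\otimes\dots\otimes\wt P_{k-1,j_{k-1}}\otimes I,
\]
where the sum is over all $j_1,\dots,j_{k-1}$, and $\cC_1$ is the identity. This
map deletes the covariances between blocks that have already been separated. Let
$\wh V_\tau$ and $\wh V'_\tau$ be the sample autocovariances of $\wh Sx_t$ from two
new batches, and put
\begin{equation}\label{eq:Lhat}
\langle M,\wh\cL_kM\rangle=\frac{d_k}N\sum_{\tau=0}^{\tau_0}
\big\langle\cC_k[\wh V_\tau,M^{[k]}],\ \cC_k[\wh V'_\tau,M^{[k]}]\big\rangle .
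\end{equation}
Using two batches removes the bias that squaring the noise would cause. Let
$\wh\cE_k$ be the spectral projection of $\wh\cL_k$ for the eigenvalues below
$\gamma/2$, extended by zero to antisymmetric matrices. Round it with $\alpha=1/T$
to obtain the $\wh P_{k,j}$. Place orthonormal bases of their ranges side by side,
and let $\wt O_k$ be the orthogonal matrix nearest to the result in Frobenius
norm. Its blocks of columns define the $\wt P_{k,j}$. If the ranks do not add up
to $d_k$, the output is arbitrary.

Finally, use the last batch to fit a VAR($\tau_0$) by least squares within each
cell of $(\bigotimes_k\wt O_k)^\top\wh Sx_t$. Transforming the fitted forecast
back gives $\wh x_{T+1}$.

\begin{remark}
The running time is polynomial in $N$ and $T$, ignoring numerical error in
eigendecompositions as usual. Step (b) has $O(d^3)$ candidates per repetition. In
step (a) a feasible point within $1/T$ of the optimal value is enough, since the
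proof uses only feasibility and a bound on $\|\Psi-\cE\|$. The algorithm uses
$\tau_0$, $\Lambda$ and $\gamma$, but no information about the block sizes.
\end{remark}

\section{Theoretical properties}\label{sec:theory}

\begin{assumption}\label{as:1}
The series $x_t$ is centred, stationary and Gaussian. The covariance matrix of
$(x_t,\dots,x_{t+\tau_0})$ has eigenvalues in $[1/\Lambda,\Lambda]$. The
$\beta$-mixing coefficients satisfy $\beta(h)\le N^\Lambda e^{-h/\Lambda}$.
\end{assumption}

\begin{assumption}\label{as:2}
Model \eqref{eq:model} holds with all blocks of size at most $s$, and the
separation condition \eqref{eq:gap} holds.
\end{assumption}

Let $\cF$ be the class of series that satisfy both assumptions. The constants
$K,\tau_0,s,\Lambda,\gamma$ are fixed, while the dimensions and the member of $\cF$
may change with $T$. Let $x^\circ_{T+1}$ be the oracle forecast, that is, the best
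linear predictor of $x_{T+1}$ from the last $\tau_0$ observations under the true law.

\begin{theorem}\label{th:alg}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold and $T/(\Tc L^5)\to\infty$. Put
\[
\delta_T=L^{3/2}\sqrt{\Ts/T}+L^2\,\Tc/T,
\]
which tends to zero. With probability tending to one, the algorithm of
Section~\ref{sec:est} returns the correct number and sizes of blocks in every
mode. After relabelling,
\[
\max_{k,j}\|\wh P_{k,j}-P_{k,j}\|_F=O_\PP(\delta_T).
\]
Both $\max_k\|\wh\cE_k-\cE_k\|_F^2/d_k$ and
$\|\wh x_{T+1}-x^\circ_{T+1}\|^2/N$ are $O_\PP(\delta_T^2)$.
\end{theorem}

The lower bounds concern the following \emph{random model}. Draw $O_1,\dots,O_K$
independently from the Haar measures on the orthogonal groups. Independently draw
$\phi_1,\dots,\phi_N$, i.i.d.\ uniform on $\{-1/4,1/4\}$. Let the entries of $u_t$
be independent Gaussian MA(1) series with variance one and lag-one
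autocorrelations $\phi_i$, and set $x_t=Ou_t$. Thus
\[
\Gamma_0=I,\qquad\Gamma_1=\Phi:=O\operatorname{diag}(\phi)O^\top,\qquad
\Gamma_\tau=0\quad(\tau\ge2).
\]
Assumption~\ref{as:1} holds with $\Lambda=2$, and $s=1$. By Hoeffding's
inequality, two mode-$k$ slices of $\phi$ differ in at least a quarter of their
entries, except with probability $e^{-N/(8d_k)}$. So if
\begin{equation}\label{eq:wide}
d_1\cdots d_{K-1}/\log d_K\to\infty,
\end{equation}
Remark~\ref{rem:gap} shows that \eqref{eq:gap} holds with $\gamma=1/16$, with
probability tending to one. For matrices, \eqref{eq:wide} reads $q\gg\log p$.

\begin{theorem}\label{th:low}
There is a constant $C$, depending only on $K$, with the following property. Let
$D\ge2$, and suppose $TD^C\le T_k$ for some mode $k$. Let $f$ and $g$ be arrays
whose entries are polynomials of degree at most $D$ in $x_1,\dots,x_T$. Then in the
random model,
\[
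\E\|f-\cE_k\|_F^2\ge d_k-4,\qquad
\E\|g-x_{T+1}\|^2\ge N-\sqrt{Nd_k}.
\]
\end{theorem}

The choices $f=0$ and $g=0$ have risks $d_k$ and $N$. The forecast $\Phi x_T$ has
risk $15N/16$, and $\sqrt{Nd_k}=o(N)$ under \eqref{eq:wide}. Hence a fixed share of
the variance is predictable, and low-degree polynomials capture a vanishing part of
it. Theorem~\ref{th:low} covers every polylogarithmic degree once $T$ is below
$\Tc$ by a large enough polylogarithmic factor. If $T\le\Tc^{1-\epsilon}$, it covers
degrees up to $\Tc^{\epsilon/C}$.

The data contain the answer much earlier.

\begin{theorem}\label{th:stat}
(i) Suppose Assumptions \ref{as:1} and \ref{as:2} hold and
$T/(\Ts L^2)\to\infty$. An exhaustive search gives estimators $\cE_k'$ and a
forecast $x'_{T+1}$ such that $\max_k\|\cE'_k-\cE_k\|_F^2/d_k$ and
$\|x'_{T+1}-x^\circ_{T+1}\|^2/N$ are both $O_\PP(\Ts L^2/T)$.

(ii) In the random model, every estimator $f$ satisfies
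\[
\frac{\E\|f-\cE_K\|_F^2}{d_K}\ge1-\frac{8T\,d_1\cdots d_{K-1}}{d_K}-\frac{96}{d_K}.
\]
\end{theorem}

In (ii) we may assume $\|f\|_F^2\le d_K$, which makes the loss bounded. Under
\eqref{eq:wide} the bound therefore holds, up to $o(1)$, for the minimax risk over
$\cF$ whenever $\Lambda\ge2$ and $\gamma\le1/16$.

\begin{remark}
(i) Theorem~\ref{th:low} is an unconditional statement about polynomials. Such
bounds are standard evidence of computational hardness \citep{sw}, but they do not
exclude all polynomial-time algorithms. The estimator in Theorem~\ref{th:alg} runs
in polynomial time and is not itself a polynomial.

(ii) In the random model $\Phi^2=I/16$. For $K=2$, the population matrices whose
eigenvectors are used by \citet{hczy} are then multiples of the identity and carry
no information, while Theorem~\ref{th:alg} applies. On the other hand, their
results allow heavy tails, large blocks and stronger cross-sectional dependence,
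which we do not treat.
\end{remark}

\section{Illustration}\label{sec:ill}

The algorithm is meant to locate the threshold, and we report no simulations. The
table lists the orders of the two thresholds \eqref{eq:thr} for several shapes.
\begin{center}
\begin{tabular}{l|ccccc}
Shape&$p\times p$&$p\times p^{2/3}$&$p\times p^{1/2}$&$d\times d\times d$&
$d\times d^{3/2}\times d^{9/4}$\\\hline
$\Ts$&$1$&$p^{1/3}$&$p^{1/2}$&$1$&$1$\\
$\Tc$&$p$&$p^{2/3}$&$p^{3/4}$&$d$&$d$
\end{tabular}
\end{center}
A square matrix series can be decorrelated from polylogarithmically many
observations, while low-degree methods need about $p$. For fixed $p$, more columns
always lower $\Ts$. They lower $\Tc$ only until $q=p^{2/3}$, after which the short
side becomes the bottleneck. In the last shape, each mode makes the next one
accessible, and about $d$ observations suffice to segment a mode of length $d^{9/4}$.

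\appendix
\section{Proofs}

The letter $C$ denotes a constant that may change from line to line. It is absolute
in Section~\ref{app:round}, depends only on $K$ in Section~\ref{app:low}, and
otherwise depends only on $K,\tau_0,s,\Lambda,\gamma$.

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

The map $\cE$ is feasible in step (a). Its Choi matrix is
$\sum_jP_j\otimes P_j/s_j\succeq0$, it fixes $I$, and
$\sum_a\cE(F_a)^2=\sum_jP_j/s_j\preceq I$. Hence $\|\Psi-\cE\|\le\zeta:=2\delta$.
Since $\Psi$ is self-adjoint and fixes $I$, it preserves traces. Write
$c_j(Q)=\tr(P_jQ)/s_j$ and $\epsilon=2(\zeta\sqrt s)^{1/2}$, so that
$\epsilon^2s\log2d\le8c$. Throughout, $c$ is taken sufficiently small.

\emph{Step 1: a bound on each block.} We claim that for every $Q$, every $j$ and
every unit vector $v$ in the range of $P_j$,
\begin{equation}\label{eq:local}
\|\Psi(Q)v-c_j(Q)v\|\le\epsilon\|Q\| .
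\end{equation}
Let $w$ be a unit vector and $Y=(\Psi-\cE)(wv^\top)$. By self-adjointness,
$w^\top\{\Psi(Q)v-c_j(Q)v\}=\langle Q,Y\rangle$. So it suffices to show that the
trace norm $\|Y\|_1$ is at most $\epsilon$. As $\cE(wv^\top)$ is a multiple of $P_j$,
\[
Y=YP_j+\Psi(wv^\top)(I-P_j).
\]
The first term has rank at most $s$, and so has trace norm at most $\zeta\sqrt s$.
By the Cauchy--Schwarz inequality, the second has trace norm at most
\[
\sum_i\|B_iw\|\,\|(I-P_j)B_iv\|
\le\{\tr\Psi(ww^\top)\}^{1/2}\{1-\langle P_j,\Psi(vv^\top)\rangle\}^{1/2}
\le(\zeta\sqrt s)^{1/2},
\]
because $\langle P_j,\cE(vv^\top)\rangle=1$. This proves \eqref{eq:local}.

\emph{Step 2: the map $\cR$ contracts.} Say that a symmetric $Q$ \emph{points at}
$j$ if $\|Q\|\le7$, $c_j(Q)\ge3/4$, and $c_l(Q)\le1/4$ for all $l\ne j$. In that
case each $c_l(Q)$ is at distance at least $1/4$ from the threshold $1/2$. For a
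unit vector $v$ in the range of any $P_l$, the spectral theorem and
\eqref{eq:local} give
\[
\|(\cR(Q)-P_j)v\|\le4\|(\Psi-\cE)(Q)\,v\|\le28\epsilon\le1/2 .
\]
Thus $\cR(Q)$ again points at $j$. Squaring the first inequality and summing over
an orthonormal basis adapted to the blocks gives
\begin{equation}\label{eq:contract}
\|\cR(Q)-P_j\|_F\le4\zeta\|Q\|_F .
\end{equation}
The error $e_i$ after $i$ applications of $\cR$ therefore satisfies
$e_1\le28\zeta\sqrt d$ and $e_{i+1}\le4\zeta\sqrt s+e_i/2$. After
$1+\lceil\log_2d\rceil$ applications it is at most $36\zeta\sqrt s\le1/100$.
Projections at Frobenius distance less than one have equal ranks. So the resulting
candidate $Q$ has rank $s_j$, and $\|\Psi(Q)-Q\|_F\le\zeta\sqrt s+1/100\le1/20$.

\emph{Step 3: some starting matrix points at $j$.} Let $G$ and $Z$ denote one of
the pairs $(G_i,Z_i)$. The constraint $\sum_a\Psi(F_a)^2\preceq I$ and the bound
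for matrix Gaussian series \citep{tropp} give $\E\|\Psi(G)\|\le C\sqrt{\log2d}$. Put
\[
h_j=c_j(\Psi(G))=\langle\Psi(P_j),G\rangle/s_j,\qquad\chi_j=\sign h_j .
\]
Since $\|\Psi(P_j)-P_j\|_F\le\zeta\sqrt{s_j}$, the $h_j$ are centred Gaussian with
variances at least $1/(4s)$ and correlations at most $C\zeta$ in absolute value.
Hence $|\E\chi_j\chi_l|\le C\zeta$ for $l\ne j$. Apply \eqref{eq:local} to
$Q=\Psi(G)$. For a unit vector $v$ in the range of $P_j$, the spectral theorem gives
$\|(Z-\chi_jI)v\|\le2\epsilon\|\Psi(G)\|/|h_j|$. So for every $a>0$,
\[
\E|c_j(Z)-\chi_j|\le2\PP(|h_j|\le a)+C\epsilon\sqrt{\log2d}/a
\le C\big(a\sqrt s+\epsilon\sqrt{\log2d}/a\big).
\]
With the best $a$, this is at most $C(\epsilon^2s\log2d)^{1/4}\le1/64$.

Fix $j$. Let $\sigma_i$ be the value of $\chi_j$ for $G_i$, and put
$\bar Z=\ell^{-1}\sum_i\sigma_iZ_i$. By Markov's inequality, $c_j(\bar Z)\ge15/16$
with probability at least $3/4$. For $l\ne j$, $c_l(\bar Z)$ is an average of
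independent variables in $[-1,1]$ with mean at most $1/16$. By Hoeffding's
inequality it exceeds $13/16$ with probability at most $e^{-9\ell/32}\le1/(4d)$.
Thus $4\bar Z-3I$ points at $j$ with probability at least $1/2$. After the
repetitions, with probability at least $1-\alpha$, every $P_j$ is within $1/100$ of
a candidate kept in step (c). We work on this event.

\emph{Step 4: selection.} Let $Q$ be any kept candidate of rank at most $s$. Then
$\|Q-\cE(Q)\|_F\le1/20+\zeta\sqrt s\le1/16$. A projection nearest to $\cE(Q)$ is
obtained by rounding its eigenvalues, and so has the form $P_J=\sum_{j\in J}P_j$.
Hence $\|Q-P_J\|_F\le1/8$, the ranks agree, and $J$ is nonempty. For two such
candidates, $\|QQ'-P_JP_{J'}\|_F\le1/4$. So $\|QQ'\|_F<1/2$ exactly when $J$ and
$J'$ are disjoint.

If $|J|\ge2$, each $j\in J$ has a candidate of smaller rank, which is examined
before $Q$. By induction along the list, step (c) accepts exactly one candidate for
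each singleton $\{j\}$, accepts no others, and stops before reaching any rank
above $s$. An accepted $Q$ is within $1/8$ of its $P_j$, so it points at $j$.
Now \eqref{eq:contract} gives $\|\cR(Q)-P_j\|_F\le8\delta\sqrt{s_j}<1$. \qed

\subsection{Proof of Theorem~\ref{th:alg}}

The joint law of the stretches is within total variation distance
$TN^\Lambda e^{-(\Lambda+2)L}\le1/T$ of the product of their marginals; see
\citet{yu}. We may therefore treat the stretches as independent.

Let $(y_t,z_t)$, $t\le n$, be i.i.d.\ centred jointly Gaussian pairs in $\R^N$ whose
marginal covariances are at most $CI$. Put $V=\E y_tz_t^\top$ and
$\wh V=n^{-1}\sum_ty_tz_t^\top$. For every seminorm $\|\cdot\|_*$,
\begin{equation}\label{eq:compare}
\E\|\wh V-V\|_*\le\frac Cn\,\E\Big\|\sum_{t\le n}g_th_t^\top\Big\|_*,
\end{equation}
where all $g_t$ and $h_t$ are independent standard Gaussian vectors. To see this,
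use Jensen's inequality to replace $V$ by an independent copy of $\wh V$, and write
\[
yz^\top-y'z'^\top=\tfrac12(y+y')(z-z')^\top+\tfrac12(y-y')(z+z')^\top .
\]
In each product the two factors are independent. By Jensen's inequality again,
adding independent Gaussian vectors to make their covariances multiples of $I$ can
only increase the expectation.

Now let $N=md$, and view an $N\times N$ matrix $U$ as an $m\times m$ array of
$d\times d$ matrices $U_{ij}$. Divide $\{1,\dots,m\}$ into groups of size at most
$b$, and write $i\sim j$ for indices in the same group. Define a self-adjoint
operator on symmetric $d\times d$ matrices by
\[
\langle M,\cB(U,W)M\rangle=\frac1m\sum_{i\sim j}\langle[U_{ij},M],[W_{ij},M]\rangle .
\]

\begin{lemma}\label{lem:noise}
Let $\wh V'$ be an independent copy of $\wh V$. If $n\ge\log N$ and
$\eta:=(d/n)\sqrt{b/m}\le1$, then
\[
\E\|\cB(\wh V,\wh V')-\cB(V,V)\|\le C\log(Nn)\Big(\sqrt{\frac d{mn}}+\eta\Big).
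\]
\end{lemma}

\begin{proof}
Fix a deterministic $U$ and set $U_{ij}=0$ for $i\not\sim j$, which does not affect
$\cB$. With this convention, put
\[
\nu(U)=\|U\|,\qquad
\rho(U)^2=\max\Big\{\Big\|\sum_{i,j}U_{ij}U_{ij}^\top\Big\|,\
\Big\|\sum_{i,j}U_{ij}^\top U_{ij}\Big\|\Big\}.
\]
We first show that
\begin{equation}\label{eq:one}
\E\|\cB(U,\wh V-V)\|\le\frac{C\log(Nn)}{mn}\big\{\sqrt{nd}\,\rho(U)+d\,\nu(U)\big\}.
\end{equation}
Expanding the commutators gives
\begin{equation}\label{eq:three}
m\|\cB(U,W)\|\le2\Big\|\sum U_{ij}\otimes W_{ij}\Big\|
+\Big\|\sum U_{ij}^\top W_{ij}\Big\|+\Big\|\sum U_{ij}W_{ij}^\top\Big\| .
\end{equation}
By \eqref{eq:compare} it suffices to bound these terms for
$W_{ij}=\sum_{t,a,a'}g_{tia}h_{tja'}e_ae_{a'}^\top$.

We use the iterated noncommutative Khintchine inequality \citep[Theorem~2.4]{blnv}.
It bounds $\E\|\sum_{\alpha,\beta}g_\alpha h_\beta E_{\alpha\beta}\|$, for
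deterministic matrices $E_{\alpha\beta}$, by a constant times the logarithm of the
dimensions times the largest of
\[
\Big\|\sum E_{\alpha\beta}E_{\alpha\beta}^\top\Big\|^{1/2},\quad
\Big\|\sum E_{\alpha\beta}^\top E_{\alpha\beta}\Big\|^{1/2},\quad
\|(E_{\alpha\beta})_{\alpha,\beta}\|,\quad
\|(E_{\alpha\beta})_{\beta,\alpha}\| .
\]
The last two are block matrices whose block rows are indexed by $\alpha$ and by
$\beta$, respectively. Here $\alpha=(t,i,a)$, $\beta=(t',j,a')$, and
$E_{\alpha\beta}=0$ unless $t=t'$.

For the first sum in \eqref{eq:three}, $E_{\alpha\beta}=U_{ij}\otimes e_ae_{a'}^\top$.
The first two quantities are at most $\sqrt{nd}\,\rho$. The third is
$\|U\otimes\operatorname{vec}(I_d)\operatorname{vec}(I_d)^\top\|=d\nu$. The fourth
is $\|(U_{ji})_{i,j}\|$. This is at most $d\nu$, because the matrix is a sum over
the $d$ cyclic diagonals of the inner index, each of norm at most $\nu$.

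For the second sum, $E_{\alpha\beta}=U_{ij}^\top e_ae_{a'}^\top$. The first quantity
is at most $\sqrt{nd}\,\rho$, and the second is $\sqrt n\|U\|_F\le\sqrt{nd}\,\rho$.
The third is $\sqrt d$ times the norm of the map $w\mapsto U(w\otimes I_d)$ from
$\R^m$ to matrices with the Frobenius norm, and so is at most $d\nu$. The fourth is
$\nu$. The third sum becomes the second when $U$ and $W$ are transposed. This proves
\eqref{eq:one}.

Next, $\cB(\wh V,\wh V')-\cB(V,V)=\cB(\wh V',\wh V-V)+\cB(V,\wh V'-V)$. We apply
\eqref{eq:one} to both terms, conditionally on $\wh V'$ for the first. Clearly
$\nu(V)\le C$ and $\rho(V)\le C\sqrt m$. Write $\wh V'_{ij}=Y_i^\top Z_j/n$ with
$n\times d$ data matrices $Y_i,Z_j$. Let $\lambda_Y$ be the largest norm of a matrix
formed by placing the $Y_i$ of one group side by side. Let
$\omega_Y^2=\|\sum_iY_i^\top Y_i\|$, and define $\lambda_Z,\omega_Z$ likewise. Then
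\[
\nu(\wh V')\le\lambda_Y\lambda_Z/n,\qquad
\rho(\wh V')\le(\lambda_Z\omega_Y+\lambda_Y\omega_Z)/n .
\]
A centred Gaussian $a\times a'$ matrix whose entries have joint covariance at most
$CI$ has expected norm at most $C(\sqrt a+\sqrt{a'})$, with sub-Gaussian
fluctuations of constant order. Since $n\ge\log N$ and $d/(mn)\le\eta\le1$, we get
$\E\lambda_Y^2\le C(n+bd)$ and $\E\omega_Y^2\le Cmn$, and the same for $Z$. Hence
\[
\E\nu(\wh V')\le C(1+bd/n),\qquad\E\rho(\wh V')\le C\sqrt{m(1+bd/n)} .
\]
The lemma follows from \eqref{eq:one}, because
$\frac d{mn}(1+bd/n)=\frac d{mn}+\eta^2\le2$.
\end{proof}

We turn to the theorem. Since $\Ts\le2\Tc$, its hypothesis gives $L\delta_T\to0$.

\emph{Normalization.} Take $d=d_k$ and $m=N/d_k$, so that $d/m\le\Ts$. By
\eqref{eq:compare}, $\E\|\wh\Sigma_k-\Sigma_k\|\le C\,\E\|G^\top H\|/(mn)$, where $G$
and $H$ are independent $mn\times d$ standard Gaussian matrices. As
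$\E\|G^\top H\|\le C(\sqrt{mnd}+d)$ and the eigenvalues of $\Sigma_k$ lie in
$[1/\Lambda,\Lambda]$,
\begin{equation}\label{eq:S}
\|\wh S-S\|=O_\PP(\sqrt{\Ts/n})=O_\PP(\delta_T).
\end{equation}

\emph{Induction over the modes.} Suppose that in each mode $l<k$ the block sizes
are correct with probability tending to one, and that
\begin{equation}\label{eq:ind}
\|\wt O_l-O_l\|_F=O_\PP(\sqrt{d_l}\,\delta_T)
\end{equation}
for a suitable order of the blocks of $O_l$ and suitable bases within them. We pass
from $\wh\cL_k$ to $\cL_k$ in three steps.

First condition on the earlier stages, and use the columns of $\wt O_l$ as the basis
in each mode $l<k$. Each summand of \eqref{eq:Lhat} is then of the form
$\cB(\wh V_\tau,\wh V'_\tau)$, with $d=d_k$, $m=N/d_k$ and
$b\le s^{k-1}d_{k+1}\cdots d_K$. Thus $\eta\le CT_k/n$. By Lemma~\ref{lem:noise},
replacing $\wh V_\tau$ and $\wh V'_\tau$ by their common mean
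$\wh S\Gamma_\tau\wh S$ changes the operator by $O_\PP(\delta_T)$ in norm.

Second, replace $\wh S\Gamma_\tau\wh S$ by $V_\tau$. For every $U$ we have
$\|\cC_k[U,M^{[k]}]\|_F\le2\sqrt m\,\|U\|\|M\|_F$. By \eqref{eq:S}, this step also
costs $O_\PP(\delta_T)$.

Third, remove $\cC_k$. It is a projection, so this changes the quadratic form by the
sum over $\tau$ of $\|Z-\cC_kZ\|_F^2/m$, where $Z=[V_\tau,M^{[k]}]$. Let $W$ be the
$m\times m$ orthogonal matrix that acts as $\wt O_lO_l^\top$ in each mode $l<k$ and
as the identity in each mode $l>k$. By \eqref{eq:ind},
$\|W-I\|_F=O_\PP(\sqrt m\,\delta_T)$. Let $\bar W$ extend $W$ by the identity in mode
$k$. The matrix $Z$ commutes with $P_{l,j}^{[l]}$ for every $l\ne k$. Hence $\cC_k$
fixes $\bar WZ\bar W^\top$, and
\[
\|Z-\cC_kZ\|_F\le\|Z-\bar WZ\bar W^\top\|_F
\le\|(\bar W-I)Z\|_F+\|(\bar W-I)Z^\top\|_F .
\]
Let $R_c$ run over the tensor products of true block projections in the modes other
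than $k$. Then $Z$ is the direct sum of corresponding pieces $Z_c$. Each $R_c$ has
rank at most $s^{K-1}$, so $\|Z_c\|_F\le C\|M\|_F$. Therefore
\[
\|(\bar W-I)Z\|_F^2\le\sum_c\|(W-I)R_c\|^2\|Z_c\|_F^2\le C\|W-I\|_F^2\|M\|_F^2,
\]
and the same holds for $Z^\top$. The third step thus costs $O_\PP(\delta_T^2)$.

We have shown that $\|\wh\cL_k-\cL_k\|=O_\PP(\delta_T)$. By \eqref{eq:gap} and the
Davis--Kahan theorem, $\|\wh\cE_k-\cE_k\|=O_\PP(\delta_T)$. With probability tending
to one both projections have the same rank, which is at most $d_k$. This gives the
bound on the average loss. Since $L\delta_T\to0$, Proposition~\ref{prop:round}
applies with probability tending to one, and gives the claims about the
$\wh P_{k,j}$.

By the principal angle decomposition, any orthonormal basis of the range of
$\wh P_{k,j}$ is within $\|\wh P_{k,j}-P_{k,j}\|_F$ of an orthonormal basis of the
range of $P_{k,j}$. Passing to the nearest orthogonal matrix at most doubles the
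total Frobenius error. This proves \eqref{eq:ind} for $l=k$ and closes the induction.

\emph{Forecasting.} Put $F=O^\top S$ and $\wh F=(\bigotimes_k\wt O_k)^\top\wh S$.
With probability tending to one, these matrices and their inverses have bounded
norms. By \eqref{eq:S} and \eqref{eq:ind}, $\|\wh F-F\|_F=O_\PP(\sqrt N\delta_T)$.
For a cell $c$, let $\Xi_c$ be the covariance matrix of a stretch of that cell of
$Fx_t$. Let $\wh\Xi_c$ be its sample version, computed from $\wh Fx_t$ in the last
batch. These matrices have bounded size, so
\[
\sum_c\|\wh\Xi_c-\Xi_c\|_F^2=O_\PP(N\delta_T^2+N/n)=O_\PP(N\delta_T^2).
\]
As $n/\log N\to\infty$, all their eigenvalues lie in $[1/C,C]$ with probability
tending to one. On this set the regression coefficients are Lipschitz functions of
the covariance matrix. The cells of $Fx_t$ are uncorrelated, so their separate
population regressions together give the oracle forecast. After transforming back,
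the fitted and oracle coefficient matrices differ by $O_\PP(\sqrt N\delta_T)$ in
Frobenius norm. They are applied to the last stretch, which is independent of the
fit and has covariance at most $\Lambda I$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:low}}\label{app:low}

For random tensors, $\cum(\cdot,\dots,\cdot)$ denotes the tensor of joint cumulants
of their entries. We identify tensors that differ only in the order of their
positions. For set partitions, $\vee$ is the join and $\#$ counts parts. For an
orthogonal matrix $O$ with columns $o_j$, put $H_\mu(O)=\sum_jo_j^{\otimes2\mu}$. The
next lemma is an explicit form of the cumulant estimates of \citet{cs}.

\begin{lemma}\label{lem:haar}
Let $O$ be Haar distributed on the $d\times d$ orthogonal matrices. Let
$\mu_1,\dots,\mu_r$ be positive integers with sum $\mu$, and suppose $d\ge4\mu^2$. Then
\[
\|\cum(H_{\mu_1}(O),\dots,H_{\mu_r}(O))\|_F\le(2\mu)^{3\mu}d^{1-\mu/2}.
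\]
\end{lemma}

\begin{proof}
Let $\sigma_0$ be the partition of the $2\mu$ tensor positions into the $r$ factors.
For a pairing $\pi$ of these positions, let $\Delta_\pi$ be the tensor that equals one
when all paired indices agree, and zero otherwise. Put
$|\pi,\pi'|=\mu-\#(\pi\vee\pi')$, so that
$\langle\Delta_\pi,\Delta_{\pi'}\rangle=d^{\mu-|\pi,\pi'|}$. One can pass from $\pi$ to
$\pi'$ in $|\pi,\pi'|$ moves, each of which re-pairs the points of two pairs. So at
most $\mu^{2a}$ pairings lie at distance $a$ from $\pi$. The Gram matrix of the
$\Delta_\pi$ is thus $d^\mu(I+R)$, where $R$ has zero diagonal and row sums at most
$1/3$.

The matrix $\E O^{\otimes2\mu}$ is the projection onto the invariant tensors, which
are spanned by the $\Delta_\pi$ \citep{cs}. Apply it to $\bigotimes_iH_{\mu_i}(I)$,
whose inner product with $\Delta_\pi$ is $d^{\#(\sigma_0\vee\pi)}$. Expanding
$(I+R)^{-1}$ as a geometric series gives
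\begin{equation}\label{eq:paths}
\E\bigotimes_iH_{\mu_i}(O)=\sum_{h\ge0}\ \sum_{\pi_0,\dots,\pi_h}
(-1)^h\,d^{\#(\sigma_0\vee\pi_0)-\mu-\ell}\,\Delta_{\pi_h}.
\end{equation}
The inner sum is over paths whose consecutive pairings are distinct, and
$\ell=\sum_i|\pi_{i-1},\pi_i|$ is the length of the path.

Let $\sigma$ be a coarsening of $\sigma_0$, and keep only the paths whose pairings all
refine $\sigma$. The Gram matrix of those pairings is the Kronecker product of the
Gram matrices for the parts of $\sigma$. So the restricted sum is the tensor product
of the moments over the parts of $\sigma$. By M\"obius inversion, the cumulant is the
sum \eqref{eq:paths} over the paths for which
$\sigma_0\vee\pi_0\vee\dots\vee\pi_h$ has a single part.

Adding $\pi_i$ to this join lowers the number of parts by at most
$|\pi_{i-1},\pi_i|$. Such a path therefore has $\ell\ge a-1$, where
$a=\#(\sigma_0\vee\pi_0)\le\mu$. There are at most $(2\mu)^\mu$ choices of $\pi_0$,
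and at most $(2\mu^2)^\ell$ paths of length $\ell$ start from each. Since
$\|\Delta_\pi\|_F=d^{\mu/2}$, the norm of the cumulant is at most
\[
(2\mu)^\mu d^{-\mu/2}\max_{1\le a\le\mu}d^a\sum_{\ell\ge a-1}(2\mu^2/d)^\ell
\le2(2\mu)^\mu(2\mu^2)^{\mu-1}d^{1-\mu/2}. \qedhere
\]
\end{proof}

For the rest of this section we condition on $O_1,\dots,O_{k-1}$. The bounds will not
depend on their values. Note that $\cE_k=H_2(O_k)$ as an array. Let $\Phi^{(m)}$ stand
for $m$ arguments equal to $\Phi$.

\begin{lemma}\label{lem:cum}
Both cumulants below vanish for odd $m$. For even $m\ge2$ with $d_k\ge4(m+2)^2$,
\[
\|\cum(\cE_k,\Phi^{(m)})\|_F^2\le m^{Cm}T_k^{-m},\qquad
\|\cum(\Phi^{(m)})\|_F^2\le m^{Cm}d_k^2\,T_k^{-m}.
\]
\end{lemma}

\begin{proof}
Given all the $O_l$, the $a$th cumulant of $\Phi$ is
$\kappa_a\bigotimes_lH_a(O_l)$, where $\kappa_a$ is the $a$th cumulant of $\phi_1$.
We have $|\kappa_a|\le a^a$, and $\kappa_a=0$ for odd $a$. By the law of total
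cumulance \citep{brill}, each cumulant in the lemma is a sum over the partitions of
$\{1,\dots,m\}$ into parts of even sizes $a_1,\dots,a_r$. In particular $r\le m/2$.
The term for one partition is $\prod_i\kappa_{a_i}$ times the joint cumulant of the
tensors $\bigotimes_lH_{a_i}(O_l)$, $i\le r$, together with $\cE_k$ in the first
case. Let $\mathcal I$ be this list of arguments. It has $r+1$ members in the first
case and $r$ in the second.

The factors with $l<k$ are deterministic, and $\|H_a(O_l)\|_F=\sqrt{d_l}$. Together
they multiply the norm by $(d_1\cdots d_{k-1})^{r/2}\le(d_1\cdots d_{k-1})^{m/4}$.

The matrices $O_k,\dots,O_K$ are independent. By the formula for cumulants of products
\citep{ls}, what remains is a sum over tuples $(\alpha_k,\dots,\alpha_K)$ of partitions
of $\mathcal I$ whose join has one part. Each summand is the tensor product, over $l$
and over the parts of $\alpha_l$, of the joint cumulants of the mode-$l$ factors. The
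argument $\cE_k$ has no factor in a mode $l>k$, so it forms a singleton there and
contributes one.

Put $\rho_l=|\mathcal I|-\#\alpha_l$. Since the join has one part,
$\sum_l\rho_l\ge|\mathcal I|-1$. By Lemma~\ref{lem:haar}, mode $l$ contributes at most
\[
m^{Cm}\,d_l^{\,r-m/2-\rho_l}.
\]
This also holds for $l=k$ when $\cE_k$ is present: there is then one more part, and the
total of the indices $\mu$ rises by two. All the exponents are nonpositive, and
$d_l\ge d_k$. So the product over $l\ge k$ is at most
$m^{Cm}d_k^{\,r-m/2-|\mathcal I|+1}$. This is $m^{Cm}d_k^{-m/2}$ in the first case and
$m^{Cm}d_k^{1-m/2}$ in the second. There are at most $m^{Cm}$ terms in all, and the
lemma follows from the definition of $T_k$.
\end{proof}

We use the following result \citep[Fact~1.1 and Theorem~2.2]{sw}. Suppose we observe
$\xi+\sigma w$, where $\sigma>0$ and $w$ is a standard Gaussian vector independent of
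the pair $(y,\xi)$. For every array $f$ of polynomials of degree at most $D$ in the
observation,
\begin{equation}\label{eq:sw}
\E\|f-y\|_F^2\ge\E\|y\|_F^2-\sum_{a=0}^D
\frac{\|\cum(y,\xi^{(a)})\|_F^2}{a!\,\sigma^{2a}} .
\end{equation}
Their statement is for a scalar $y$ that is a function of $\xi$. To obtain
\eqref{eq:sw}, sum over the entries of $y$, and note that replacing $y$ by
$\E(y\mid\xi)$ changes neither its correlation with $f$ nor the cumulants.

Given the parameters, $(x_1,\dots,x_{T+1})$ has covariance $I+J\otimes\Phi$, where $J$
is the adjacency matrix of a path. As $\|J\otimes\Phi\|\le1/2$, we may write
$x_t=\xi_t+w_t/\sqrt2$. Here the $w_t$ are standard Gaussian and independent of
everything else, and $(\xi_t)$ is conditionally Gaussian with covariance
$I/2+J\otimes\Phi$. We apply \eqref{eq:sw} with $\xi=(\xi_1,\dots,\xi_T)$ and
$\sigma^2=1/2$. If the constant in the theorem is large enough, then
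$d_k\ge T_k\ge4(D+2)^2$, so Lemma~\ref{lem:cum} is available for all $m\le D$.

\emph{Segmentation.} Take $y=\cE_k$, so that $\|y\|_F^2=d_k$. The term $a=0$ is
\[
\|\E y\|_F^2=\E\sum_{i,j}(O_k)_{ij}^4=\frac{3d_k}{d_k+2}\le3 .
\]
For $a\ge1$, apply the law of total cumulance given the parameters. Odd $a$ gives
zero. For $a=2m$, we get a sum over the $(2m-1)!!$ pairings of the copies of $\xi$.
Each term is the joint cumulant of $y$ and $m$ copies of the conditional covariance of
$\xi$. The constant $I/2$ does not affect this cumulant, and the $T\times T$ part of
$J$ has squared Frobenius norm at most $2T$. Hence
\[
\|\cum(y,\xi^{(2m)})\|_F\le(2m-1)!!\,(2T)^{m/2}\,\|\cum(\cE_k,\Phi^{(m)})\|_F .
\]
Since $\{(2m-1)!!\}^2\le(2m)!$, the terms with $a\ge1$ in \eqref{eq:sw} add up to at
most $\sum_{m\ge2}(8TD^C/T_k)^m$. This is at most one if the constant in the theorem
is large enough, which proves the first bound.

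\emph{Forecasting.} Take $y=x_{T+1}$, so that $\E y=0$ and $\E\|y\|^2=N$. Now $(y,\xi)$
is conditionally centred Gaussian, and only $a=2m-1$ contributes. In each pairing, $y$
is paired with one copy of $\xi$. Their conditional covariance is $\Phi$ at time $T$
and zero at earlier times. Hence
\[
\|\cum(y,\xi^{(2m-1)})\|_F\le(2m-1)!!\,(2T)^{(m-1)/2}\,\|\cum(\Phi^{(m)})\|_F .
\]
For a large enough constant in the theorem, the sum in \eqref{eq:sw} is at most
\[
\sum_{2\le m\le D}4m(8T)^{m-1}m^{Cm}d_k^2\,T_k^{-m}
\le\frac{d_k^2}{T_k}=d_k\sqrt{d_1\cdots d_{k-1}}\le\sqrt{Nd_k}.
\]
This proves the second bound. \qed

\subsection{Proof of Theorem~\ref{th:stat}}

(i) Write $\Gamma=(\Gamma_0,\dots,\Gamma_{\tau_0})$. For a member of $\cF$, $\Gamma$ is
determined by the block sizes, the matrices $\Sigma_k^{1/2}O_k$, and the matrices
$O^\top V_\tau O$. There are at most $2^{d_1+\dots+d_K}$ choices of block sizes. All the
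matrices have bounded norms, and each $O^\top V_\tau O$ has at most $s^KN$ nonzero
entries, in positions fixed by the block sizes. So there are at most
$C(N+d_K^2)=CN\Ts$ real parameters. It follows that the set of all such $\Gamma$
contains a $(1/T)$-net, in Frobenius norm, whose cardinality is at most $e^H$ with
$H=CN\Ts L$.

As before we treat the stretches as independent. Compute the sample autocovariances
$\wh\Gamma$ from one batch. Let $\Gamma'$ and $\Gamma''$ be the points of the net nearest
to $\wh\Gamma$ and to $\Gamma$, respectively. Then
\[
\|\Gamma'-\Gamma\|_F^2\le T^{-2}+2\langle\wh\Gamma-\Gamma,\Gamma'-\Gamma''\rangle .
\]
Differences of net points have bounded operator norms. By the Hanson--Wright inequality
and a union bound over the net, with probability tending to one the inner product is at
most $C\|\Gamma'-\Gamma''\|_F\sqrt{H/n}+CH/n$. Therefore
\begin{equation}\label{eq:ls}
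\|\Gamma'-\Gamma\|_F^2=O_\PP(H/n)=O_\PP(N\Ts L^2/T).
\end{equation}

Use primes for the objects that belong to a member of $\cF$ with autocovariances
$\Gamma'$. This defines $\cE'_k$, and $x'_{T+1}$ is the best linear predictor under that
member. By Assumption~\ref{as:1}, the prediction coefficients are Lipschitz in $\Gamma$
for the Frobenius norm. The forecast bound follows as in Theorem~\ref{th:alg}.

The map $\Gamma_0\mapsto\Sigma_k^{[k]}$ is a projection. The inverse square root is
Lipschitz for the Frobenius norm on matrices with eigenvalues in $[1/\Lambda,\Lambda]$.
Hence $\|V'_\tau-V_\tau\|_F\le C\|\Gamma'-\Gamma\|_F$. Each $(P'_{k,j})^{[k]}$ commutes
with $V'_\tau$, and these projections sum to $I$. So by \eqref{eq:gap},
\[
\gamma\tr\{\cE'_k(\mathrm{id}-\cE_k)\}
\le\sum_j\langle P'_{k,j},\cL_kP'_{k,j}\rangle
=\frac{d_k}N\sum_{\tau,j}\big\|[V_\tau-V'_\tau,(P'_{k,j})^{[k]}]\big\|_F^2
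\le\frac{4d_k}N\sum_\tau\|V_\tau-V'_\tau\|_F^2 .
\]
The same bound holds with the two models exchanged. The two traces add up to
$\|\cE'_k-\cE_k\|_F^2$, so \eqref{eq:ls} completes the proof.

(ii) Put $d=d_K$. Let $\Pi$ be the projection onto the span of all observed mode-$K$
fibres, so that $\tr\Pi\le TN/d$. We may assume $TN/d\le d/2$, since otherwise the bound
is negative. An orthogonal matrix $R$ that fixes the range of $\Pi$ pointwise leaves the
data unchanged. The posterior law of $O_K$ is therefore invariant under
$O_K\mapsto RO_K$. Take $R=\Pi+R'$, where $R'$ is Haar distributed on the orthogonal
complement, which has dimension at least $d/2$. For the columns $o_i$ of $O_K$,
\[
\|\E_RH_2(RO_K)\|_F^2=\sum_{i,j}\E_R(o_i^\top Ro_j)^4
\le8\sum_{i,j}(o_i^\top\Pi o_j)^2+8d^2\frac3{(d/2)^2}\le\frac{8TN}d+96 .
\]
By Jensen's inequality, the squared norm of the posterior mean of $\cE_K$ obeys the same
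bound. Since $\|\cE_K\|_F^2=d$, the Bayes risk is at least $d-8TN/d-96$. Dividing by $d$
gives the claim. \qed

\end{document}
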